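# NEGATIVE REGRET IN BOUNDING THE $L_1$ DISTANCE OF A KERNEL DENSITY ESTIMATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a compactly supported density with a Lipschitz second derivative. It is estimated with bandwidth $cn^{-1/5}$ and a symmetric, nonnegative, compactly supported Lipschitz kernel whose derivative has bounded variation. Procedures for keeping the mean integrated absolute error below $w$ are usually compared with the smallest fixed sample size $n_w$ that would suffice if $f$ were known. We show that this benchmark can be beaten. As $w\to0$, the smallest expected sample size over all stopping rules is $n_w-(\kappa(f)+o(1))w^{-2}\log(1/w)$, with an explicit $\kappa(f)>0$. If $f$ is unknown but has known Hölder smoothness $s\ge3$, the attainable fraction of this saving is exactly $\min\{1,4(s-2)/(2s+1)\}$, in a local minimax sense. Three stages attain this fraction, while two stages with a first sample of size $o(n_w)$ attain none of it. With a data driven choice of $c$, the three stage procedure also beats the best fixed choice of sample size and bandwidth.

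*Key words and phrases:* Density estimation, mean integrated absolute error, optimal stopping, negative regret, three stage sampling, local time.

## 1. Introduction

Let $X_1,X_2,\ldots$ be i.i.d. with density $f$ on the real line, and consider the kernel estimate

$$\hat f_{n,h}(x)=n^{-1}\sum_{i=1}^nK_h(x-X_i),\qquad K_h(x)=h^{-1}K(x/h).\tag{1.1}$$

Fix $c>0$ and put $h_n=cn^{-1/5}$, $\hat f_n=\hat f_{n,h_n}$ and $J_n=\int|\hat f_n-f|$. Given $w>0$, we seek a stopping rule $T$ for which the Mean Integrated Absolute Error (MIAE) $EJ_T$ is at most $w$ and $ET$ is as small as possible.

Kundu and Martinsek (1997) studied this problem for densities with a bounded Lipschitz second derivative. They derived a target sample size from the upper bound for $EJ_n$ of Devroye and Györfi (1985). Their sequential and two stage procedures match that target to first order and satisfy $\limsup EJ_T/w\le1$. The exact leading term of $EJ_n$ is due to Hall and Wand (1988). For squared error, Martinsek (1992) gave first order efficient rules, and Efromovich (1995) obtained sharp first order minimax results.

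In parametric problems, the excess of a sequential procedure over the best fixed sample procedure, called its regret, is understood to second order (Woodroofe (1977), Hall (1981)). In estimating a mean, the regret can be negative for some distributions (Martinsek (1983)), or after the estimator is modified (Takada (1992)). In density estimation, Hall and Johnstone (1992) showed that part of the fluctuation of the realized squared error can be estimated and used in choosing a bandwidth. For stopping, however, the best fixed sample size has remained the benchmark. This is reasonable to first order, because $J_n$ is concentrated about its mean (Devroye (1991), Giné *et al.* (2003)).

Here we ask whether that benchmark is in fact optimal. Put

$$n_w=\min\{n:EJ_n\le w\},\qquad m_w=\inf\{ET:EJ_T\le w\}.\tag{1.2}$$

The infimum is over all stopping times, which may be randomized and may depend on $f$. For compactly supported $f$ with Lipschitz $f''$, and kernels satisfying (2.1) below, we find that $n_w-m_w$ is of order $n_w^{4/5}\log n_w$, and we compute the constant. We then determine how much of this saving survives when $f$ is unknown. With a Lipschitz second derivative the answer is $4/7$ of it, and with Hölder smoothness $9/2$ or more it is all of it. We know of no earlier second order solution of this stopping problem.

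The following heuristic explains the logarithm. The expected change in $J_n$ due to one more observation contains a multiple of $\sum f(x)/|\hat f_n'(x)-f'(x)|$, summed over the points where $\hat f_n$ crosses $f$. This sum is a local time. For a smooth Gaussian process it has finite mean, but near tangencies make its variance diverge logarithmically. One should stop early when the sum is large and continue when it is small.

Section 2 states and proves the main results. Section 3 treats a data driven bandwidth.

## 2. Improving on the best fixed sample size

Let $\|f\|_{(s)}$ be the Hölder norm. It is the sum of the supremum norms of $f,\ldots,f^{(r)}$ and the Hölder constant of order $s-r$ of $f^{(r)}$, where $r$ is the largest integer below $s$. Let $\mathcal F(s,M)$ be the set of densities that vanish outside $[-M,M]$ and satisfy $\|f\|_{(s)}\le M$.

CONDITIONS.

(2.1) $K$ is a symmetric probability density that vanishes outside $[-1,1]$, is Lipschitz on the line, and has a derivative of bounded variation.

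(2.2) $f\in\mathcal F(s,M)$ for some $s\ge3$ and $M<\infty$.

The Epanechnikov kernel satisfies (2.1). The case $s=3$ of (2.2) is the smoothness condition of Kundu and Martinsek (1997), together with bounded support.

Put $\alpha^2=\int K^2$, $\beta=\int x^2K$ and $\lambda^2=\alpha^{-2}\int(K')^2$. With $Z$ standard normal, define

$$Q=\int E\left|\tfrac12\beta c^2f''(x)+\alpha(f(x)/c)^{1/2}Z\right|dx,\tag{2.3}$$

$$\kappa(f)=\frac{125\,\alpha^2}{448\,\pi\lambda}\int_{\{f>0\}}f\exp\left\{-\frac{\beta^2c^5(f'')^2}{8\alpha^2f}\right\}.\tag{2.4}$$

Both are bounded away from $0$ and $\infty$ on $\mathcal F(s,M)$. Throughout,

$$L=\log(1/w),\qquad\epsilon=w^{1/4},\qquad\delta=\epsilon L^2,\qquad N=(Q/w)^{5/2}.$$

### 2.1 *Optimal stopping for a known density*

THEOREM 2.1. *Assume* (2.1) *and* (2.2). *As $w\to0$, uniformly on $\mathcal F(s,M)$, we have $n_w=N+O(w^{-2})$ and*

$$m_w=n_w-(\kappa(f)+o(1))\,w^{-2}\log(1/w).\tag{2.5}$$

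*If the infimum in* (1.2) *is restricted to rules determined by the first $N/2$ observations, it equals $n_w-o(w^{-2}\log(1/w))$.*

*Remark.* The last assertion covers every two stage rule for $\hat f_n$ whose first sample has size $o(n_w)$.

### 2.2 *Three stage procedure*

Suppose that $s$ is known, and put

$$\gamma_s=\min\{1,\,4(s-2)/(2s+1)\}.$$

For $0<\gamma\le1$ define

$$B_\gamma=\{\theta:L^{11}\le|\theta|\le w^{-\gamma/8}L^{-11}\},\qquad\chi_\gamma(u)=\frac1{2\pi}\int_{B_\gamma}e^{i\theta u}d\theta.$$

First draw $n_0=\lceil w^{-5/2}/L\rceil$ observations and form two kernel estimates from them, both with compactly supported $C^\infty$ kernels. The estimate $\tilde f$ has a kernel of order at least $s$ and bandwidth $n_0^{-1/(2s+1)}$. The estimate $\check f$ has a symmetric probability density $G$ as its kernel, and bandwidth

$$\check h=c\left\{\frac{\beta^2\int(G'')^2}{4\alpha^2n_0}\right\}^{1/5}.$$

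Set

$$\hat Q=\tfrac12\beta c^2\int|\check f''|,\qquad\hat N=(\hat Q/w)^{5/2},\qquad\hat v=\alpha^2\tilde f/(c\hat Q^2).$$

The choice of $\check h$ makes the noise in $\check f''$ reproduce the term containing $Z$ in (2.3). This device is in the spirit of the double kernel method of Devroye (1989).

Next, continue sampling up to $n_1=n_0\vee\lceil\hat N(1-\delta/2)\rceil$ and compute

$$\hat Y=\int(\hat v-1/L)_+\,\chi_{\gamma_s}\big((\hat f_{n_1}-\tilde f)/w\big)\,dx,\qquad\hat t=-\frac{25}{14}\hat Y-\frac{\gamma_s\kappa(\tilde f)L-L^{2/3}}{w^2\hat N}.$$

Finally, with $[\,\cdot\,]$ denoting truncation to $[-\delta/2,\delta/2]$, stop at

$$T_w=n_0\vee\lceil\hat N(1+[\hat t\,])\rceil\tag{2.6}$$

and report $\hat f_{T_w}$.

THEOREM 2.2. *Assume* (2.1), *and let $s\ge3$ and $M<\infty$. For all sufficiently small $w$, $EJ_{T_w}\le w$ for every $f\in\mathcal F(s,M)$. Uniformly on this class,*

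$$ET_w=n_w-(\gamma_s\kappa(f)+o(1))\,w^{-2}\log(1/w).$$

The fraction $\gamma_s$ cannot be improved, even by a fully sequential rule designed for a small neighborhood of one density.

THEOREM 2.3. *Assume* (2.1) *and* (2.2), *and let $r_0>0$. Let $\mathcal N$ consist of the densities $g$ that vanish outside $[-M,M]$ and satisfy $\|g-f\|_{(s)}\le r_0$. Suppose that the stopping rules $T(w)$ do not depend on $g$, and that $\sup_{g\in\mathcal N}E_gJ_{T(w)}\le w$ for all small $w$. Then*

$$\liminf_{w\to0}\ \sup_{g\in\mathcal N}\ \frac{E_gT(w)-n_w(g)}{\kappa(g)\,w^{-2}\log(1/w)}\ge-\gamma_s.$$

*Remark.* These results are asymptotic. The powers of $L$ in the procedure were chosen to simplify the proofs and are not meant for practical use. The results also concern only the stopping of the estimate (1.1). Estimates based on higher order kernels are a separate matter.

### 2.3 *Proofs of Theorems 2.1–2.3*

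We take $w$ to be small. Constants, including $C$ and $c_1>0$, are uniform on $\mathcal F(s,M)$. A quantity is *negligible* if it is $O(w^k)$ for every $k$. All integrals in $x$ are over a fixed bounded interval $I$ containing the relevant supports. The $\sigma$-field $\mathcal A_n$ is generated by $X_1,\ldots,X_n$ and any independent randomization. Put

$$h=cN^{-1/5},\qquad n_*=\lceil N\rceil,\qquad t_n=n/N-1,\qquad U_n=(\hat f_n-f)/w,$$

$$b=\frac{\beta c^2f''}{2Q},\qquad v=\frac{\alpha^2f}{cQ^2},\qquad v_0=(v-1/L)_+,\qquad\Sigma=\frac{hL}{8\pi\lambda}\int ve^{-b^2/(2v)}.$$

Then $N\asymp\epsilon^{-10}$, $h\asymp\epsilon^2$, $Nhw^2=cQ^2$, $\Sigma\asymp\epsilon^2L$, and

$$\tfrac{125}{56}N\Sigma=\kappa(f)w^{-2}L.\tag{2.7}$$

We use two known inequalities. First, let $W$ be a sum of i.i.d. centered variables bounded by $a$. Then, by Devroye and Györfi ((1985), Chapter 5),

$$\sup_u\big|E|u+W|-E|u+(EW^2)^{1/2}Z|\big|\le Ca.\tag{2.8}$$

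Second, the bounded differences inequality gives (Devroye (1991))

$$P(|J_n-EJ_n|>u)\le2\exp(-nu^2/2).\tag{2.9}$$

LEMMA 2.1. (i) *$EJ_n=Qn^{-2/5}+O(n^{-3/5})$.*

(ii) *Except with negligible probability, $|J_n-EJ_n|\le w/L$ for all $n>N/10$. Except with probability $O(\epsilon^3)$, $J_n>2w$ for all $n\le N/10$.*

(iii) *$n_w=N+O(w^{-2})$.*

PROOF. The bias of $\hat f_n$ is $\frac12\beta h_n^2f''+O(h_n^3)$. Also $nh_n\operatorname{Var}\hat f_n=\alpha^2f(1+O(h_n))+O(h_n^2)$, whose square root is $\alpha f^{1/2}+O(h_n)$. Now (2.8), with $a=C/(nh_n)$, gives (i).

The first part of (ii) follows by summing (2.9). For $L^{10}\le n\le N/10$, the event $J_n\le2w$ implies $J_n\le0.9EJ_n$, and so has probability at most $2\exp(-c_1L^2)$. For smaller $n$, note that $\int x\hat f_n$ is the sample mean $\bar X_n$. Hence $J_n\ge c_1|\bar X_n-EX_1|$. The density of $\bar X_n$ is at most $nM$, so $P(J_n\le2w)\le Cnw$. Summing proves (ii). Part (iii) follows from (i) and (ii). ∎

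Call $H(x)$ *local* if it depends on a sample of size $k$ only through the set of observations within $2h$ of $x$. Divide $I$ into intervals $I_j$ of length $h$. Let $E^\circ$ denote expectation when the sample is replaced by a Poisson process of intensity $kf$. Put

$$H_j=\int_{I_j}H,\qquad\tau_H^2=\sum_jE^\circ H_j^2,\qquad\bar H=\int H-E\int H.$$

The next lemma is a Poissonization argument of the kind used by Giné *et al.* (2003).

LEMMA 2.2. *If $H$ is local, then $E\bar H^4\le C(\tau_H^4+\sum_jE^\circ H_j^4)$. If also $|H_j|\le a$ for all $j$, then for $u\ge1$,*

$$P\{|\bar H|>C(\tau_Hu^{1/2}+au)\}\le Ce^{-u}.$$

PROOF. Group the $j$ by their residue modulo a large constant. Within a group, the $2h$-neighborhoods of the $I_j$ are disjoint, and their union has probability $p\le1/2$. Consider the sample restricted to this union. Its likelihood ratio with respect to the Poisson process, when there are $i$ points, is

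$$P\{\mathrm{Poi}(k(1-p))=k-i\}/P\{\mathrm{Poi}(k)=k\}\le C.$$

Under the Poisson law the $H_j$ in the group are independent. The inequalities of Rosenthal and Bernstein therefore give both bounds for their sum, centered at its $E^\circ$ mean. This mean differs from the $E$ mean by at most $C\tau_H$. Add the groups. ∎

We next bound characteristic functions, following the Fourier approach to local times of Berman (1969). Suppose that $|\xi|\le1$ and $P\{\xi(X_1)\ne0\}\le1/2$. Then $\operatorname{Var}\xi\ge E\xi^2/2$. Since $1-\cos u\ge u^2/3$ for $|u|\le2$,

$$|Ee^{i\xi(X_1)}|\le\exp(-E\xi^2/6),\qquad|E^\circ e^{i\sum\xi(X_i)}|\le\exp(-kE\xi^2/3).\tag{2.10}$$

Let $S=\{f\ge\epsilon\}$. For $N/2\le n\le2N$, $h/2\le\bar h\le2h$, $x\in S$ and $|\theta|,|\theta'|\le\epsilon^{-3}$, take

$$\xi=(nw)^{-1}\{\theta K_{\bar h}(x-\cdot)-\theta'K_{\bar h}(y-\cdot)\}.\tag{2.11}$$

Then $|\xi|\le C\epsilon$, so (2.10) applies. Put $\eta=\theta-\theta'$, $z=\theta(y-x)/h$ and $\rho(a)=\alpha^{-2}\int K(u)K(u+a)du$. If $|y-x|\le4h$, then

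$$E\xi^2=\frac{\alpha^2(f(x)+O(h))}{n^2w^2\bar h}\Big\{\eta^2+2\theta\theta'\big(1-\rho((y-x)/\bar h)\big)\Big\}.\tag{2.12}$$

We have $0\le\rho(a)<1$ for $a\ne0$. By (2.1), $\rho''$ is Lipschitz, so $1-\rho(a)=\frac12\lambda^2a^2+O(|a|^3)$. The expression in braces equals $\rho\eta^2+(1-\rho)(\theta^2+\theta'^2)$. Consequently

$$NE\xi^2\ge\begin{cases}c_1f(x)(\eta^2+z^2),&|y-x|\le4h,\\c_1f(x)\theta^2,&|y-x|>4h\text{ or }\theta'=0.\end{cases}\tag{2.13}$$

LEMMA 2.3. *Let $N/4\le k\le2N$, and let $n,\bar h$ be as above. Suppose that*

$$H(x)=\int m_x(\theta)\exp\Big\{\frac{i\theta}{nw}\sum_{j\le k}K_{\bar h}(x-X_j)\Big\}d\theta$$

*is real, where $m_x(\theta)$ is nonrandom and vanishes unless $x\in S$ and $|\theta|\le\epsilon^{-3}$. Then $\tau_H\le C\epsilon\langle m\rangle$, where*

$$\langle m\rangle^2=\iint\frac{|m_x(\theta)|^2}{f(x)^{1/2}+f(x)|\theta|}\,d\theta\,dx.$$

PROOF. We have $\tau_H^2\le\iint_{|x-y|\le h}|E^\circ H(x)\overline{H(y)}|\,dx\,dy$. Use $2|m_x(\theta)m_y(\theta')|\le|m_x(\theta)|^2+|m_y(\theta')|^2$, symmetry, (2.10) and (2.13). The integral of $\exp\{-c_1f(x)(\eta^2+z^2)\}$ over $\theta'$ and $|y-x|\le h$ is at most $Chf(x)^{-1/2}(1+f(x)^{1/2}|\theta|)^{-1}$. ∎

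Let $\mathcal G=\mathcal A_{\lfloor N/2\rfloor}$. For fixed $\gamma\in(0,1]$, call

$$Y^*=\int(v^*-1/L)_+\,\chi_\gamma(U^*)\,dx,\qquad U^*=(\hat f_{\nu,h^*}-f^*)/w,$$

a *$\gamma$-statistic* if $\nu,h^*,v^*,f^*$ are $\mathcal G$-measurable and

$$|\nu/N-1|\le2\delta,\quad|h^*/h-1|\le2\delta,\quad\sup|v^*-v|\le L^{-5},\quad\sup|f^*-f|\le Lw^{1+\gamma/8}.$$

The basic example, with $\gamma=1$, is

$$Y=\int v_0\,\chi_1(U_{n_*})\,dx.$$

LEMMA 2.4. *Let $Y^*$ be a $\gamma$-statistic and $Y^{**}$ a $\gamma'$-statistic.*

(i) *$E(Y^*\mid\mathcal G)$ and $P(|Y^*|>\delta/10)$ are negligible.*

(ii) *$EY^*Y^{**}=\min(\gamma,\gamma')\Sigma+O(\epsilon^2\log L)$.*

PROOF. The weight $(v^*-1/L)_+$ is at most $v$ and vanishes unless $f\ge c_1/L$. Condition on $\mathcal G$ and use the remaining observations. By (2.10) and (2.13) with $\theta'=0$, the conditional mean is negligible.

Now apply Lemmas 2.2 and 2.3, absorbing the $\mathcal G$-measurable part of $U^*$ into the phase of $m$. Here $\langle m\rangle^2\le CL$ and $a\le Ch\epsilon^{-1/2}$. The choice $u=L^2$ completes the proof of (i).

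For (ii), write $EY^*Y^{**}$ as $(2\pi)^{-2}$ times the integral, over $x$, $y$, $\theta\in B_\gamma$ and $\theta'\in B_{\gamma'}$, of

$$E\big[(v^*(x)-1/L)_+(v^{**}(y)-1/L)_+\exp\{i\theta U^*(x)-i\theta'U^{**}(y)\}\big].\tag{2.14}$$

Given $\mathcal G$, each $X_j$ with $N/2<j\le3N/4$ enters the exponent through a function $\xi^*$. Let $\xi$ be (2.11) with $n=N$ and $\bar h=h$. Then $NE(\xi^*-\xi)^2\le C\delta^2/\epsilon=o(1)$. By (2.10) and (2.13), therefore, (2.14) is negligible outside the region $|\eta|,|z|\le L^2$. The volume element is $h|\theta|^{-1}dx\,d\theta\,d\eta\,dz$, so this region has volume $O(hL^5)$. It suffices to evaluate (2.14) there with error $O(L^{-5})$.

Put $U^0=(\hat f_{n_*,h}-f)/w$. For fixed $u$, both $\hat f_{n,u}(x)$ and $u\,\partial_u\hat f_{n,u}(x)$ are reverse martingales in $n$. For $u\asymp h$ and $n\asymp N$, the latter has mean $O(h^2)$ and variance $O(1/(Nh))$, so its $L_2$ norm is $O(w)$. Doob's inequality, with the maximum over $|n/N-1|\le2\delta$, gives

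$$E\max_n|\hat f_{n,h}(x)-\hat f_{n_*,h}(x)|\le Cw\delta^{1/2},\qquad E\max_n|u\,\partial_u\hat f_{n,u}(x)|\le Cw.$$

Integrating the second bound over $|u/h-1|\le2\delta$, we obtain

$$|\theta|\,E|U^*(x)-U^0(x)|\le C|\theta|(\delta^{1/2}+Lw^{\gamma/8})\le CL^{-10}.$$

The same holds for $U^{**}$. Thus (2.14) equals $v_0(x)^2Ee^{iW}+O(L^{-5})$, where $W=\theta U^0(x)-\theta'U^0(y)$.

Since $EU^0=b+O(h)$ and $b$ is Lipschitz, $EW=\eta b(x)+O(\epsilon^{3/2})$. By (2.12) and $|\theta|\ge L^{11}$,

$$\operatorname{Var}W=v(x)(\eta^2+\lambda^2z^2)+O(L^{-5}).$$

The independent summands of $W$ are $O(\epsilon^{7/2})$. Expanding the logarithm of the characteristic function gives

$$Ee^{iW}=\exp\{i\eta b(x)-\tfrac12v(x)(\eta^2+\lambda^2z^2)\}+O(L^{-5}).$$

Replacing the conditions $\theta\in B_\gamma$, $\theta'\in B_{\gamma'}$ by $\theta\in B_\gamma\cap B_{\gamma'}$ changes the region by a set of volume $O(h)$. Extending $(\eta,z)$ to the whole plane has a negligible effect. The integral over $(\eta,z)$ is then $2\pi(\lambda v)^{-1}e^{-b^2/(2v)}$. The integral of $h/|\theta|$ is $h\min(\gamma,\gamma')L/4+O(h\log L)$. Finally, $v_0^2/v=v+O(1/L)$. This proves (ii). ∎

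The next lemma identifies $Y$ as the random part of the drift of the error. Put $\Delta_n=(J_n-EJ_n)/w$ and $\mathcal W=\{n:|t_n|\le1/2\}$.

LEMMA 2.5. *There are centered $\mathcal A_n$-measurable variables $\tilde\Delta_n$ such that, with $\mu_n=NE(\tilde\Delta_{n+1}-\tilde\Delta_n\mid\mathcal A_n)$,*

$$E\max_{n\in\mathcal W}|\Delta_n-\tilde\Delta_n|\le C\epsilon^2L^{1/2},\tag{2.15}$$

$$\|\mu_n\|_4\le C\epsilon L^{1/2}\qquad(n\in\mathcal W),\tag{2.16}$$

$$\|\mu_n-Y\|_2\le C\epsilon(\log L)^{1/2}\qquad(|t_n|\le\delta).\tag{2.17}$$

PROOF. Let $p$ be an even Schwartz function whose Fourier transform $\hat p$ takes values in $[0,1]$, equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put

$$\sigma=\sigma(x)=\{\epsilon\max(f(x),\epsilon)\}^{1/2},\qquad p_\sigma=\sigma^{-1}p(\cdot/\sigma),\qquad\psi_x=|\cdot|*p_\sigma.$$

Define $\tilde\Delta_n=\int_I\{\psi_x(U_n)-E\psi_x(U_n)\}dx$. We have $|\psi_x'|\le C$, $\psi_x''=2p_\sigma$ and $|\psi_x'''|\le C\epsilon^{-2}$. Also

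$$|u|-\psi_x(u)=-\frac1\pi\int\frac{1-\hat p(\sigma\theta)}{\theta^2}e^{i\theta u}d\theta=O(\sigma).$$

Take $H=|U_n|-\psi_x(U_n)$. The contributions from $x\notin S$ and from $|\theta|>\epsilon^{-3}$ are bounded by $C\epsilon$. Lemma 2.3 applies to the rest, with $\langle m\rangle^2\le C\int_S\sigma^4/f\le C\epsilon^2$. Thus $\tau_H\le C\epsilon^2$ and $|H_j|\le C\epsilon^{5/2}$. Lemma 2.2 and a union bound over $\mathcal W$ give (2.15).

Now write $U_{n+1}-U_n=V_n/N+D_n$, where $V_n=NE(U_{n+1}-U_n\mid\mathcal A_n)$. The innovation $D_n$ is centered and independent of $\mathcal A_n$, with

$$|D_n|\le C\epsilon^4,\qquad NED_n^2=(N/n)^{9/5}v+O(\epsilon^2).$$

The variable $V_n(x)$ is a constant plus the sum, over $j\le n$, of

$$(N/w)\{(n+1)^{-1}K_{h_{n+1}}-n^{-1}K_{h_n}\}(x-X_j).$$

These terms are $O(\epsilon^4)$ and vanish when $|x-X_j|>2h$. The mean of $V_n$ is $(N/w)(K_{h_{n+1}}-K_{h_n})*f$, which is $O(1)$ because $\partial_u(K_u*f)=O(u)$. Hence $E^\circ V_n^4\le C$.

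Removing $V_n/N$ from the argument of $\psi_x$ changes its value by at most $C|V_n|/N$. Taylor's theorem in $D_n$ then gives

$$NE\{\psi_x(U_{n+1})-\psi_x(U_n)\mid\mathcal A_n\}=(N/n)^{9/5}1_S\,v\,p_\sigma(U_n)+H,$$

where $H$ is now a local function with $|H|\le C(1+|V_n|)$. Here we used $|p_\sigma|\le C/\epsilon$, and $v\le C\epsilon$ outside $S$. Lemma 2.2 gives $\|\bar H\|_4\le C\epsilon$.

For $\Lambda_n=\int_Sv\,p_\sigma(U_n)$, the multiplier in Lemma 2.3 has modulus $v\hat p(\sigma\theta)/(2\pi)$. Therefore

$$\langle m\rangle^2\le C\int f\log(1+2\epsilon^{-1/2})\le CL.$$

The integrand of $\Lambda_n$ is bounded by $C\epsilon^{-1/2}$, so Lemma 2.2 gives $\|\Lambda_n-E\Lambda_n\|_4\le C\epsilon L^{1/2}$. This proves (2.16).

Let $|t_n|\le\delta$ and $Y_n=\int v_0\chi_1(U_n)$. Up to a phase and a constant factor, the multiplier of $\Lambda_n-Y_n$ on $S$ is

$$\min(v,1/L)\,\hat p(\sigma\theta)+v_0\{\hat p(\sigma\theta)-1_{B_1}(\theta)\}.$$

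The first term has $\langle m\rangle^2\le C$. The second vanishes unless $|\theta|\le L^{11}$ or $\epsilon^{-1/2}L^{-11}\le|\theta|\le C\epsilon^{-1/2}L^{1/2}$, so it has $\langle m\rangle^2\le C\log L$. Lemmas 2.2 and 2.3 thus give $\operatorname{Var}(\Lambda_n-Y_n)\le C\epsilon^2\log L$. By Lemma 2.4, $EY_n$ is negligible and $E(Y_n-Y)^2\le C\epsilon^2\log L$. Since $N/n=1+O(\delta)$, (2.17) follows. ∎

Introduce the Lagrangian $R_n=J_n/w+\frac25t_n$. For a stopping time $T$, let $\bar T$ be the point of $\{n:|t_n|\le\delta\}$ nearest to $T$. This is again a stopping time. Put $\bar t=t_{\bar T}$.

LEMMA 2.6. *Uniformly over stopping times with $ET<\infty$,*

$$ER_{\bar T}=1+E\big(\tfrac7{25}\bar t^{\,2}+\bar tY\big)+O\big(\epsilon^2L^{1/2}+\epsilon L^{1/10}\|\bar t\|_2\big),\tag{2.18}$$

$$ER_T\ge ER_{\bar T}-C\epsilon^2L^{1/2}.\tag{2.19}$$

PROOF. Put $\phi(t)=(1+t)^{-2/5}-1+\frac25t$, so that $\phi(t)=\frac7{25}t^2+O(|t|^3)$ near zero. By Lemma 2.1,

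$$R_n=1+\phi(t_n)+\Delta_n+O(\epsilon^2)\qquad(n>N/10).$$

Define $A_n$ on $\mathcal W$ by $A_{n_*}=0$ and $A_{n+1}-A_n=\mu_n/N$. Let $T'$ be a stopping time with values in $\mathcal W$. Apply optional stopping from the left endpoint of $\mathcal W$. Since every $\mu_n$ is centered, $E\tilde\Delta_{T'}=EA_{T'}$. Hence, by (2.15),

$$ER_{T'}=1+E\{\phi(t_{T'})+A_{T'}\}+O(\epsilon^2L^{1/2}).\tag{2.20}$$

The term $\mu_k$ occurs in $A_{\bar T}$ only if $|t_k|\le|\bar t|$. By (2.17) and the inequalities of Cauchy–Schwarz and Chebyshev,

$$\begin{aligned}E|A_{\bar T}-\bar tY|&\le C\epsilon(\log L)^{1/2}N^{-1}\sum_{|t_k|\le\delta}\min(1,\|\bar t\|_2/|t_k|)+C/N\\&\le C\epsilon(\log L)^{1/2}(\epsilon+\|\bar t\|_2\log L).\end{aligned}$$

As $\delta^3=o(\epsilon^2)$, this proves (2.18).

For (2.19), let $T'$ be the point of $\mathcal W$ nearest to $T$. Outside the exceptional events of Lemma 2.1(ii),

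$$R_T\ge R_{T'}-CL^{-1}1\{T\ne T'\}.$$

For $T>N/10$ this holds because $\phi$ is monotone on each side of zero. For $T\le N/10$ it holds because $R_T\ge1.6$, while $R_{T'}\le1.2$. The exceptional events contribute $O(\epsilon^3)$ to the comparison of expectations. Indeed, $R_T\ge-2/5$ always, and $R_{T'}$ is at most $3/w$ and is bounded outside a negligible event.

On $[-1/2,1/2]$ we have $|\phi'(t)|\ge3c_1|t|$. Therefore

$$\phi(t_{T'})+A_{T'}-\phi(\bar t)-A_{\bar T}\ge\frac{c_1}N\sum_{k\text{ between }\bar T,\,T'}|t_k|-\frac1N\sum_{k\in\mathcal W,\ |t_k|\ge\delta/2}(|\mu_k|-c_1|t_k|)_+.$$

If $T\ne T'$, the first term on the right exceeds a positive constant, and so it absorbs $C/L$. By (2.16) and $(u-a)_+\le u^4/a^3$, the second term has expectation at most $C\epsilon^4L^2/\delta^2\le C\epsilon^2$. Apply (2.20) to $T'$ and $\bar T$. ∎

LEMMA 2.7. *Put $\zeta=\hat N/N-1$. Then $|E\zeta|+E\zeta^2\le C\epsilon^2L^{1/5}$. Except with negligible probability,*

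$$|\zeta|\le\delta/4,\qquad\sup|\tilde f-f|\le Lw^{1+\gamma_s/8},\qquad\sup|\tilde f''-f''|\le L^2w^{5/14}.\tag{2.21}$$

PROOF. The variable $\frac12\beta c^2\check f''(x)$ has mean $\frac12\beta c^2f''(x)+O(\check h)$. By the choice of $\check h$, its variance is $\alpha^2f(x)/c+O(\check h^2)$. Its summands are $O(n_0^{-2/5})$, so (2.8) gives $E\hat Q=Q+O(n_0^{-1/5})$. Changing one observation changes $\hat Q$ by $O(n_0^{-3/5})$. Hence

$$P(|\hat Q-E\hat Q|>u)\le2\exp(-c_1n_0^{1/5}u^2).$$

Since $n_0^{-1/5}\asymp\epsilon^2L^{1/5}$, the assertions about $\zeta$ follow.

For $j=0,2$, the bias and standard deviation of $\tilde f^{(j)}$ are $O(n_0^{-(s-j)/(2s+1)})$. The bounds in (2.21) exceed these rates by a factor of at least $L^{(s+1)/(2s+1)}$, and this exponent is greater than $1/2$. Bernstein's inequality on a grid of polynomial size completes the proof. ∎

PROOF OF THEOREM 2.2. Both $T_w$ and $J_{T_w}/w$ are bounded by a power of $1/w$, so events of negligible probability can be ignored. On the event (2.21), $\hat Y$ is a $\gamma_s$-statistic. Off that event, replace it for the analysis by any $\gamma_s$-statistic, and set $\zeta=0$.

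On (2.21) we also have $\kappa(\tilde f)=\kappa(f)+O(1/L)$, because the integrand in (2.4) is a Lipschitz function of $(f,f'')$ on bounded sets. By Lemma 2.4(i), except with negligible probability $\hat t$ is not truncated and $T_w=\bar T_w$. Using (2.7), we then have

$$\bar t=\zeta-\tfrac{25}{14}(1+\zeta)\hat Y-\tfrac{125}{56}\gamma_s\Sigma+\frac{L^{2/3}}{w^2N}+O(\epsilon^2).$$

Since $\zeta$ is $\mathcal G$-measurable, Lemmas 2.4 and 2.7 give

$$E\bar t=-\tfrac{125}{56}\gamma_s\Sigma+\frac{L^{2/3}}{w^2N}+O(\epsilon^2L^{1/5}),\qquad\big\|\bar t+\tfrac{25}{14}\hat Y\big\|_2\le C\epsilon L^{1/10}.$$

The first relation, (2.7) and Lemma 2.1(iii) give the expansion of $ET_w$. The second relation and Lemma 2.4(ii) give

$$E\big(\tfrac7{25}\bar t^{\,2}+\bar tY\big)=-\tfrac{25}{28}\gamma_s\Sigma+O(\epsilon^2L^{3/5}).$$

Now $J_n/w=R_n-\frac25t_n$, so (2.18) yields

$$EJ_{T_w}/w=1-\frac{2L^{2/3}}{5w^2N}+O(\epsilon^2L^{3/5}).\tag{2.22}$$

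This is less than $1$ for small $w$, because $w^2N\asymp\epsilon^{-2}$. ∎

PROOF OF THEOREM 2.1. For the upper bound, use (2.6) with $Q$, $f$ and $1$ in place of $\hat Q$, $\tilde f$ and $\gamma_s$. The preceding proof applies with $\zeta=0$.

For the lower bound, let $EJ_T\le w$ and $ET<\infty$. Then $\frac25Et_T\ge ER_T-1$. Suppose that, for some $0\le y\le C\epsilon L^{1/2}$,

$$E\bar tY\ge-y\|\bar t\|_2-o(\epsilon^2L).\tag{2.23}$$

Apply Lemma 2.6 and minimize the resulting quadratic in $\|\bar t\|_2$. This gives

$$ET\ge N-\tfrac{125}{56}Ny^2-o(w^{-2}L).\tag{2.24}$$

Inequality (2.23) always holds with $y=\|Y\|_2$, and $\|Y\|_2^2=\Sigma(1+o(1))$. Together with (2.7), this proves (2.5). If $T$ is $\mathcal G$-measurable, Lemma 2.4(i) allows $y=0$, which proves the last assertion. ∎

PROOF OF THEOREM 2.3. By Theorem 2.1 we may assume that $\gamma_s<1$. Fix $\gamma\in(\gamma_s,1)$. We use integration by parts against a smooth prior, as in the van Trees inequality (Gill and Levit (1995)).

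Let $\omega$ be a $C^\infty$ function supported in $[0,1]$, with integral zero, that is nonzero almost everywhere in $[0,1]$. Put $d=w^{5/(4s+2)}$. For those $j$ such that $f\ge L^{-2}$ on $[jd,(j+1)d]$, define $\omega_j(x)=L^{-1}d^s\omega(x/d-j)$. Let

$$g_\vartheta=f+\sum_j\vartheta_j\omega_j,$$

where the $\vartheta_j$ are i.i.d. with a $C^\infty$ density $\pi_0$ supported in $[-1,1]$. For small $w$ we have $g_\vartheta\in\mathcal N$, $g_\vartheta\ge f/2$ and $\kappa(g_\vartheta)=\kappa(f)+o(1)$. Moreover,

$$Q(g_\vartheta)-Q(f)=O(d^{s-2}+d^{s/2})=O(\epsilon).$$

Let $\bar t$, $Y$ and $\Sigma$ refer to $g_\vartheta$ and the rule $T(w)$. Let $\bar t_f$ be the analogue of $\bar t$ computed with $N(f)$, so that $|\bar t-\bar t_f|\le C\epsilon$. Using the $v_0$ and $n_*$ of $f$, put

$$Y^*=\int v_0\,\chi_1\big((\hat f_{n_*}-g_\vartheta)/w\big)\,dx.$$

Under $g_\vartheta$ this is a $1$-statistic, so $\|Y-Y^*\|_2\le C\epsilon(\log L)^{1/2}$.

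Every $x$ with $v_0(x)>0$ lies in one of the chosen intervals $[jd,(j+1)d]$. Split $Y^*=Y^{(1)}+Y^{(2)}+Y^{(3)}$ as follows. The term $Y^{(1)}$ contains the frequencies in $B_\gamma$. The remaining frequencies go into $Y^{(2)}$ when $|\omega(x/d-j)|<1/L$, and into $Y^{(3)}$ otherwise.

Lemma 2.4 gives $\|Y^{(1)}\|_2^2=\gamma\Sigma(1+o(1))$. The set of $x$ contributing to $Y^{(2)}$ has measure $o(1)$, so its multiplier has $\langle m\rangle^2=o(L)$. Its mean is negligible, as in Lemma 2.4(i). Hence $\|Y^{(2)}\|_2=o(\epsilon L^{1/2})$ by Lemmas 2.2 and 2.3.

We claim that the prior average of $E_\vartheta\bar t_fY^{(3)}$ is negligible. Fix a contributing pair $(x,\theta)$, with $x$ in the $j$th interval, and fix all coordinates of $\vartheta$ other than $\vartheta_j$. It suffices to bound

$$\int\pi_0(\vartheta_j)F(\vartheta_j)\exp\{-i\theta\vartheta_j\omega_j(x)/w\}\,d\vartheta_j,\qquad F(\vartheta_j)=E_\vartheta\big[\bar t_f\,e^{i\theta\hat f_{n_*}(x)/w}\big].\tag{2.25}$$

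The statistic inside $F$ is bounded by $1$, does not depend on $\vartheta$, and involves at most $n=\lceil2N\rceil$ observations. The $k$th derivative of the likelihood, divided by the likelihood, is $k!$ times the $k$th elementary symmetric function of the centered i.i.d. variables $(\omega_j/g_\vartheta)(X_i)$. Therefore

$$|F^{(k)}|^2\le k!\Big(n\int\omega_j^2/g_\vartheta\Big)^k\le k!\,(CNd^{2s+1})^k\le C_k.$$

Since $d^s/w=w^{\gamma_s/8}$, the frequency in (2.25) satisfies

$$|\theta\omega_j(x)|/w\ge w^{-(\gamma-\gamma_s)/8}L^{-13}.$$

Repeated integration by parts proves the claim.

In particular, some $\vartheta$ satisfies $E_\vartheta\bar t_fY^{(3)}\ge-\epsilon^3$. For this $\vartheta$, the bounds above give (2.23) with $y^2=\gamma\Sigma(1+o(1))$. Apply (2.24) and (2.7) to $g_\vartheta$, and let $\gamma\downarrow\gamma_s$. ∎

## 3. Data driven bandwidth selection for the three stage procedure

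We now show the dependence on $c$ by writing $Q(c)$, $\hat Q(c)$, $\kappa(f,c)$ and $J_n(c)$. Let $c_0$ minimize $Q(c)$. This is the asymptotically optimal constant of Hall and Wand (1988). The best fixed sample size, when the bandwidth may also depend on $f$, is

$$n_w^{OPT}=\min\Big\{n:\inf_{u>0}E\int|\hat f_{n,u}-f|\le w\Big\}.$$

Let $\tilde Q(c)$ be (2.3) with $\tilde f_+$ and $\tilde f''$ in place of $f$ and $f''$. Let $\hat c$ minimize $\tilde Q$ over $[1/L,L]$. Define $T_w^{OPT}$ by (2.6), with $\hat c$ in place of $c$ throughout. The final estimate uses all the observations, including those that determined $\hat c$.

THEOREM 3.1. *Assume* (2.1) *and* (2.2), *with $s$ known, and fix $f$. Then $EJ_{T_w^{OPT}}(\hat c)\le w$ for all sufficiently small $w$, and*

$$ET_w^{OPT}=n_w^{OPT}-(\gamma_s\kappa(f,c_0)+o(1))\,w^{-2}\log(1/w).$$

PROOF. We use the notation of Section 2 with $c=c_0$.

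We first show that $n_w^{OPT}=N+O(w^{-2})$. Evaluating Fourier transforms at one fixed frequency gives $\int|K_u*f-f|\ge c_1\min(u^2,1)$. For small $u$, put $W=\hat f_{n,u}(x)-E\hat f_{n,u}(x)$. On an interval where $f$ is bounded below,

$$2E|\hat f_{n,u}(x)-f(x)|\ge E|W|\ge(EW^2)^{3/2}(EW^4)^{-1/2}\ge c_1/\{1+(nu)^{1/2}\}.$$

Thus an MIAE of at most $2w$ with $n\le N$ forces $n\asymp N$ and $u\asymp n^{-1/5}$. Lemma 2.1(i) holds uniformly for $c$ in compact subsets of $(0,\infty)$, and the assertion follows.

Next we locate $\hat c$. The function $\Psi(a_1,a_2)=E|a_1+a_2Z|$, $a_2\ge0$, is convex and homogeneous of degree one. The functions $a_1\Psi_1$ and $a_2\Psi_2$, where subscripts on $\Psi$ denote partial derivatives, are nonnegative and Lipschitz. For $q(u)=Q(e^u)$ this gives

$$q'=\int(2a_1\Psi_1-\tfrac12a_2\Psi_2),\qquad q''\ge\int(4a_1\Psi_1+\tfrac14a_2\Psi_2)\ge q/4.$$

Here the arguments of $\Psi$ are those in (2.3). In particular, $c_0$ is unique. The function $\tilde q(u)=\tilde Q(e^u)$ is convex as well. By the last two bounds in (2.21), $|\tilde q'-q'|\le CL^2w^{5/14}$ near $\log c_0$. Hence, except with negligible probability,

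$$|\hat c-c_0|\le r:=w^{1/3}.$$

We claim that, except with negligible probability, for all $|c-c_0|\le r$ and $n\in\mathcal W$,

$$|J_n(c)-J_n(c_0)|\le Cw\epsilon^2,\qquad|\hat Q(c)-\hat Q(c_0)|\le C\epsilon^2L^{1/5}.\tag{3.1}$$

The differences of the expectations obey these bounds, by Lemma 2.1(i), the proof of Lemma 2.7, and $Q(c)-Q(c_0)=O(r^2)$.

For the fluctuations, let $H$ be the difference between the values of $|U_n|$ at $c$ and at $c_0$. The corresponding difference of the $U_n$ has mean and standard deviation $O(r)$, and summands $O(r\epsilon^4)$. By Bernstein's inequality, truncating $H$ at $\pm rL$ changes $\int H$ by a negligible amount in $L_1$. Lemma 2.2 with $u=L^2$ then gives $|\bar H|\le C\epsilon rL^2=o(\epsilon^2)$, except with negligible probability.

The proof of Lemma 2.2 requires only that $h$ be small. The same argument therefore applies to $\hat Q$, with $n_0$ and $\check h$ in place of $n$ and $h$. It bounds the fluctuation by $Cn_0^{-1/10}rL^2=o(\epsilon^2)$. All these quantities are Lipschitz in $c$, with constants polynomial in $1/w$. A union bound over a grid proves (3.1).

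By (3.1), Lemma 2.7 remains valid for $\hat N=(\hat Q(\hat c)/w)^{5/2}$. Since $r=o(\delta)$, the new $\hat Y$ is still a $\gamma_s$-statistic outside a negligible event, and $\kappa(\tilde f,\hat c)=\kappa(f,c_0)+O(1/L)$. The proof of Theorem 2.2 now gives the expansion of $ET_w^{OPT}$, and gives (2.22) for $J_{T_w^{OPT}}(c_0)$. By (3.1), replacing $c_0$ by $\hat c$ adds only $O(\epsilon^2)$ to (2.22). This completes the proof. ∎

*Remark.* The lower bounds in Section 2 are for a given bandwidth sequence. We do not claim that Theorem 3.1 is optimal among all procedures that choose the bandwidth from the data.
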